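# Ambiguous Probabilistic Programs: A Proof by Two Tangent Lines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Probabilistic programs are often solved against the worst distribution in an ambiguity set. Hu, Hong and So (2013) considered sets in which the likelihood ratio to a nominal distribution lies in a band and satisfies finitely many $\phi$-divergence constraints. They showed that a minimizer of the nominal probability also minimizes the worst-case probability, and that an ambiguous chance constraint with level $\beta<1$ is a nominal chance constraint with an explicit new level. In this paper, we give a short, self-contained proof of both results, including the formula for the new level, with no additional assumptions. The Lagrange multipliers are written down directly, from the band or from two tangent lines of one divergence function. The proof uses no duality theorem, no interchange of supremum and expectation, and no data processing inequality. For positive divergence radii, it also shows that the new level is the largest of the levels of the separate constraints.

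## 1 Introduction

Many decision models measure performance by the probability of a bad event. Let $x\in X$ be a decision, let $\xi$ be a random vector with nominal distribution $P_0$, and let $A(x)=\{H(x,\xi)>0\}$ be the event that a loss function $H$ is positive. A decision maker who wants this event to be unlikely may solve the probability minimization problem (PM)

$$\underset{x\in X}{\text{minimize}}\quad P_0(A(x)).\tag{1}$$

She may instead minimize a cost $h$ while keeping the probability below a level $\beta\in[0,1)$. This gives the chance constrained program (CCP) of Charnes et al. (1958),

$$\underset{x\in X}{\text{minimize}}\quad h(x)\qquad\text{subject to}\quad P_0(A(x))\le\beta.\tag{2}$$

Because $P_0$ is usually an estimate, she may also wish to guard against every distribution in an ambiguity set $\mathbb P$ (Erdoğan and Iyengar 2006). Write $w(A)=\sup_{P\in\mathbb P}P(A)$ for the worst-case probability. The ambiguous PM and the ambiguous CCP are

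$$\underset{x\in X}{\text{minimize}}\quad w(A(x)),\tag{3}$$

$$\underset{x\in X}{\text{minimize}}\quad h(x)\qquad\text{subject to}\quad w(A(x))\le\beta.\tag{4}$$

Hu, Hong and So (2013), henceforth HHS, defined $\mathbb P$ by a band on the likelihood ratio (LR) and finitely many $\phi$-divergence constraints. Their main result, Theorem 4, identifies Problem (4) with Problem (2) at a new level $\bar\beta$, given as a supremum over Lagrange multipliers. Their Theorem 3 states that solutions of Problem (1) solve Problem (3). The proof has three stages. Conjugate duality in a function space (Rockafellar 1974) removes the duality gap. An interchange theorem for integral functionals (Rockafellar and Wets 1998) evaluates the dual function. A case analysis then deals with multipliers that escape to infinity.

Parts of this picture have been obtained in other ways. Nemirovski and Shapiro (2006) treated an upper bound on the LR, and Jiang and Guan (2016) rescaled the level for a single $\phi$-divergence. Shapiro (2017) related such reductions to law invariance. W. Hu et al. (2018) proved the monotone relation between nominal and worst-case error probabilities for a single divergence.

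The shortest approach known to us collapses the sample space to two points, the event and its complement, by the data processing inequality. Cauchois et al. (2024) reduced worst-case quantiles over one divergence ball to such a two-point problem, and Liu et al. (2026) used the same reduction to derive sharp bounds on probabilities. This approach quickly describes the level for one divergence. To reach the full theorem of HHS along it, one must show that the two-point value is monotone in the nominal probability, and then dualize the two-point problem to obtain the formula for $\bar\beta$.

In this paper, we dispense with the collapse, the separate monotonicity argument and the duality theorem. We fix a target probability $q$ and test the one LR that is constant on the event and on its complement and gives the event probability $q$. If the worst case is at most $q$, this LR cannot satisfy all the constraints strictly. Any one constraint that is tight or violated then supplies the multipliers in closed form. Beyond taking expectations, we use only that a convex function on an open interval is continuous and has supporting lines.

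The individual ingredients are not new. The notation and the dual function come from HHS, who built on Ben-Tal et al. (2013), and Proposition 1 below is ordinary weak duality. Choosing slopes of $\phi$ at the LR is the equality case in the variational representation of a divergence (Nguyen et al. 2010). Closest to our calculation, Liu et al. (2026, Section IV-A) observed that this representation, restricted to two-valued test functions, equals the two-point divergence. Our contribution is to show that this calculation, applied to one constraint, proves the whole theorem.

Section 2 contains the complete proof for positive radii, which is the setting of the proof in HHS. Section 3 derives a simpler description of the new level, and Section 4 concludes. Zero radii are covered in the Appendix.

## 2 Ambiguous Probabilistic Programs

Let $0\le a\le1\le b\le\infty$. For $i=1,\dots,m$, let $\eta_i>0$, and let $\phi_i:[0,\infty)\to\Re\cup\{+\infty\}$ be convex and finite on $(0,\infty)$, with $\phi_i(1)=0$. Throughout this section the ambiguity set is

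$$\mathbb P=\left\{P\ll P_0:\ L=\frac{dP}{dP_0}\in[a,b]\ \text{a.s.},\quad \mathrm E_{P_0}[\phi_i(L)]\le\eta_i,\ i=1,\dots,m\right\}.\tag{5}$$

Note that $P_0\in\mathbb P$. The distribution $P_0$ is arbitrary, and we ask only that each $A(x)$ be measurable. We use the convention $0\cdot\infty=0$.

For $s\in\Re$ and $\alpha\in\Re^m_+$, define

$$\Psi(s,\alpha)=\sup_{t\in[a,b]\cap\Re}\left\{st-\sum_{i=1}^m\alpha_i\phi_i(t)\right\}.$$

By a *pair* we mean $(\lambda,\alpha)\in\Re\times\Re^m_+$ with $\Psi(\lambda,\alpha)<\infty$. To each pair we attach an intercept and a slope,

$$c=\Psi(\lambda,\alpha)+\sum_{i=1}^m\alpha_i\eta_i-\lambda,\qquad d=\Psi(1+\lambda,\alpha)-\Psi(\lambda,\alpha),$$

where $d$ may be infinite. The function $\Psi$ is nondecreasing in $s$ because $t\ge0$, and $\Psi(s,\alpha)\ge s$ because we may take $t=1$. Hence

$$c\ge0,\qquad d\ge0,\qquad c+d\ge1.\tag{6}$$

### 2.1 Worst-Case Probability Function

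Fix an event $A$ and let $\kappa=P_0(A)$. Every pair bounds the worst case from above.

**Proposition 1.** *For every pair, $w(A)\le c+d\kappa$.*

*Proof.* Let $P\in\mathbb P$ have LR $L$. By the definition of $\Psi$, almost surely

$$(\mathbb 1_A+\lambda)L-\sum_{i=1}^m\alpha_i\phi_i(L)\le\Psi(\lambda,\alpha)+d\,\mathbb 1_A.\tag{7}$$

Taking expectations under $P_0$ gives $P(A)+\lambda-\sum_i\alpha_i\eta_i\le\Psi(\lambda,\alpha)+d\kappa$. □

We now look for a pair that attains the bound. For $0<\kappa\le q<1$, put

$$u=\frac q\kappa,\qquad v=\frac{1-q}{1-\kappa},\qquad G_i(\kappa,q)=\kappa\phi_i(u)+(1-\kappa)\phi_i(v),$$

so that $0<v\le1\le u$. Let $P_q$ be the distribution whose LR is $u$ on $A$ and $v$ off $A$. Then $P_q(A)=q$, and the $\phi_i$-divergence of $P_q$ is $G_i(\kappa,q)$.

**Lemma 1.** *If $q\ge w(A)$, then at least one of the following holds:*

(i) $b\kappa\le q$;

(ii) $1-a+a\kappa\le q$;

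(iii) *$0<\kappa\le q<1$ and $G_i(\kappa,q)\ge\eta_i$ for some $i$.*

*Proof.* Suppose all three fail. The failure of (i) and (ii) gives $\kappa>0$ and $q<1$, and $\kappa\le q$ because $P_0\in\mathbb P$. The three failures therefore read $u<b$, $v>a$, and $G_i(\kappa,q)<\eta_i$ for all $i$. By continuity, these strict inequalities persist when $q$ is replaced by some $q'\in(q,1)$. Then $P_{q'}\in\mathbb P$, so $w(A)\ge q'>q$, a contradiction. □

**Lemma 2.** *If one of (i)–(iii) holds, then $c+d\kappa\le q$ for some pair with at most one nonzero $\alpha_i$.*

*Proof.* In case (i) take $(\lambda,\alpha)=(0,0)$, for which $c=0$ and $d=b$. In case (ii) take $(\lambda,\alpha)=(-1,0)$, for which $c=1-a$ and $d=a$.

In case (iii), let $s_1$ and $s_0$ be the slopes of supporting lines of $\phi_i$ at $u$ and $v$. Evaluating these lines at $t=1$ gives $\phi_i(u)\le s_1(u-1)$ and $\phi_i(v)\le s_0(v-1)$. Thus $0<G_i(\kappa,q)\le(q-\kappa)(s_1-s_0)$, and so $s_1>s_0$. Take

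$$\alpha_i=\frac1{s_1-s_0},\qquad\lambda=\frac{s_0}{s_1-s_0},\qquad\alpha_j=0\quad(j\ne i).$$

Since $1+\lambda=\alpha_is_1$ and $\lambda=\alpha_is_0$, the two supporting lines give

$$\Psi(1+\lambda,\alpha)\le(1+\lambda)u-\alpha_i\phi_i(u),\qquad\Psi(\lambda,\alpha)\le\lambda v-\alpha_i\phi_i(v).$$

Weight these inequalities by $\kappa$ and $1-\kappa$, and add $\alpha_i\eta_i-\lambda$. We obtain

$$c+d\kappa\le(1+\lambda)q+\lambda(1-q)-\lambda+\alpha_i\big(\eta_i-G_i(\kappa,q)\big)\le q.\qquad\square$$

Proposition 1 and the two lemmas, with $q=w(A)$, prove the following theorem.

**Theorem 1.** *For the ambiguity set (5) and every event $A$,*

$$w(A)=\min_{(\lambda,\alpha)}\ \{c+d\,P_0(A)\},$$

*and the minimum is attained by a pair with at most one nonzero $\alpha_i$.*

This is Theorem 2 of HHS. It also contains their Theorem 1, on strong duality and dual attainment. Indeed, their Lagrangian is the expectation of the left side of (7) plus $\sum_i\alpha_i\eta_i-\lambda$. Its supremum over the band is at least $w(A)$ for all multipliers, and at most $c+d\kappa$ by (7). At the minimizing pair these two bounds coincide.

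### 2.2 Ambiguous Probability Minimization

The result for the ambiguous PM, Theorem 3 of HHS, is now immediate.

**Theorem 2.** *For the ambiguity set (5), every minimizer in Problem (1) is a minimizer in Problem (3).*

*Proof.* The coefficients $c$ and $d$ do not depend on the event, and $d\ge0$. By Theorem 1, $w(A)$ is therefore a nondecreasing function of $P_0(A)$. □

### 2.3 Ambiguous Chance Constrained Program

Let $0\le\beta<1$. The new level in formula (14) of HHS is

$$\bar\beta=\sup_{\lambda\in\Re,\ \alpha\ge0}\ \frac{\beta-\left(\Psi(\lambda,\alpha)+\sum_{i=1}^m\alpha_i\eta_i-\lambda\right)}{\Psi(1+\lambda,\alpha)-\Psi(\lambda,\alpha)}.\tag{8}$$

We read a finite number divided by $\infty$ as $0$. The pair $(0,0)$ gives the ratio $\beta/b\ge0$, so multipliers with a negative numerator may be discarded. Thus $\bar\beta$ is the supremum of $(\beta-c)/d$ over pairs with $c\le\beta$. For these pairs $d\ge1-c>0$ by (6), so the ratio is well defined. Moreover, for every $y\ge0$,

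$$y\le\frac{\beta-c}{d}\quad\Longleftrightarrow\quad c+dy\le\beta.\tag{9}$$

We can now prove the main result, Theorem 4 of HHS.

**Theorem 3.** *For the ambiguity set (5), every $\beta\in[0,1)$ and every event $A$,*

$$w(A)\le\beta\quad\Longleftrightarrow\quad P_0(A)\le\bar\beta.$$

*Hence Problem (4) has the same feasible set and objective as Problem (2) with $\beta$ replaced by $\bar\beta$.*

*Proof.* If $w(A)\le\beta$, Theorem 1 gives a pair with $c+d\kappa\le\beta$. Then $c\le\beta$, and $\kappa\le\bar\beta$ by (9).

Conversely, let $\kappa\le\bar\beta$. If $\kappa=0$, then $w(A)=0$ by absolute continuity. Otherwise, for each $\theta\in(0,1)$ we have $\theta\kappa<\bar\beta$, so (9) gives a pair with $c+d\theta\kappa\le\beta$. By Proposition 1 and $c\ge0$,

$$\theta\,w(A)\le\theta c+\theta d\kappa\le\beta.$$

Letting $\theta\uparrow1$ gives $w(A)\le\beta$. □

The factor $\theta$ replaces the analysis of unbounded multipliers in HHS, because it makes attainment in (8) irrelevant.

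## 3 Ambiguity Set

Formula (8) couples all the constraints, and HHS evaluated it by solving a sequence of convex programs. The two lemmas show that the constraints can be handled one at a time.

### 3.1 Separating the Constraints

Let $\bar\beta_i$ be the level (8) for the $i$th divergence constraint alone, with $a=0$ and $b=\infty$.

**Corollary 1.** *For the ambiguity set (5), with all $\eta_i>0$, and for $\beta\in[0,1)$,*

$$\bar\beta=\max\left\{\frac\beta b,\ \frac{\beta+a-1}{a},\ \bar\beta_1,\dots,\bar\beta_m\right\},\tag{10}$$

*where the second term is omitted if $a=0$. Moreover, $0\le\bar\beta_i\le\beta$, and for $0<y\le\beta$,*

$$y\le\bar\beta_i\quad\Longleftrightarrow\quad y\,\phi_i\!\left(\frac\beta y\right)+(1-y)\,\phi_i\!\left(\frac{1-\beta}{1-y}\right)\ge\eta_i.\tag{11}$$

*Proof.* If $c\le\beta$, then (6) gives $(\beta-c)/d\le(\beta-c)/(1-c)\le\beta$. So $\bar\beta$ and every $\bar\beta_i$ lie in $[0,\beta]$, and so does the right side of (10).

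Fix $y\in(0,\beta]$. Since (8) does not involve $P_0$, we may choose $P_0$ and $A$ with $P_0(A)=y$. If $y\le\bar\beta$, then Theorem 3 and Lemma 1 show that one of (i)–(iii) holds with $\kappa=y$ and $q=\beta$. Conversely, each of (i)–(iii) implies $y\le\bar\beta$, by Lemma 2 and (9).

For the $i$th constraint alone, (i) and (ii) are false, which proves (11). For the full set, (i)–(iii) then say that $y$ is at most one of the terms in (10). As $y\in(0,\beta]$ was arbitrary, (10) follows. □

For a single divergence, (11) is the two-point description found in Cauchois et al. (2024). It allows $\bar\beta_i$ to be computed by bisection, with two evaluations of $\phi_i$ per step.

### 3.2 Band and Divergence Examples

**Band.** With $m=0$, formula (10) gives $\bar\beta=\max\{\beta/b,\ (\beta+a-1)/a\}$, which is Corollary 3 of HHS.

**Variation distance.** For $\phi_i(t)=|t-1|$, the two-point divergence in (11) is $2(\beta-y)$. Hence $\bar\beta_i=\max\{\beta-\eta_i/2,\ 0\}$, which is Corollary 5 of HHS.

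**Kullback-Leibler divergence.** For $\phi_i(t)=t\log t$ and $0<\beta<1$, the level $\bar\beta_i$ is the unique $y\in(0,\beta)$ with

$$\beta\log\frac\beta y+(1-\beta)\log\frac{1-\beta}{1-y}=\eta_i.$$

## 4 Conclusions

We have reproved the reduction of ambiguous probabilistic programs to nominal ones, for ambiguity sets given by an LR band and finitely many $\phi$-divergence constraints. The argument consists of one pointwise inequality, one perturbation of a two-valued LR, and an explicit choice of multipliers. It relies on an indicator taking only two values, so it does not give strong duality for general worst-case expectations. For probabilities and positive radii, it shows that a single constraint of the ambiguity set determines the new level.

## A Appendix

### A.1 Zero Radii

Suppose only that $\eta_i\ge0$ in (5). We show that Theorems 2 and 3 remain true, and that the formula in Theorem 1 holds with an infimum in place of the minimum.

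Inequalities (6) and Proposition 1 are unaffected. Lemma 2 used $\eta_i>0$ only to obtain $G_i(\kappa,q)>0$, so its case (iii) still applies whenever $G_i(\kappa,q)>\eta_i$.

Let $q>w(A)$. If (i) and (ii) fail, then $0<\kappa<q<1$ and the LR of $P_q$ lies in the band. Since $P_q(A)>w(A)$, we have $P_q\notin\mathbb P$, so $G_i(\kappa,q)>\eta_i$ for some $i$. In every case, therefore, some pair satisfies $c+d\kappa\le q$. This proves $w(A)=\inf\{c+d\kappa\}$, and Theorem 2 follows as before.

The converse half of Theorem 3 did not use Theorem 1 and needs no change. For the direct half, let $w(A)\le\beta$. We may assume $\kappa>0$, since $\bar\beta\ge0$. For $q\in(\beta,1)$, choose a pair with $c+d\kappa\le q$. Then $d$ is finite and $d\ge1-c\ge1-q$, so

$$\frac{\beta-c}{d}\ge\kappa-\frac{q-\beta}{1-q}.$$

For $q$ near $\beta$ the right side is positive, so the pair has $c\le\beta$. Letting $q\downarrow\beta$ gives $\bar\beta\ge\kappa$. □

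## References

Ben-Tal, A., D. den Hertog, A. De Waegenaere, B. Melenberg, G. Rennen. 2013. Robust solutions of optimization problems affected by uncertain probabilities. *Management Science*, **59**(2) 341–357.

Cauchois, M., S. Gupta, A. Ali, J. C. Duchi. 2024. Robust validation: Confident predictions even when distributions shift. *Journal of the American Statistical Association*, **119**. arXiv:2008.04267.

Charnes, A., W. W. Cooper, G. H. Symonds. 1958. Cost horizons and certainty equivalents: An approach to stochastic programming of heating oil. *Management Science*, **4** 235–263.

Erdoğan, E., G. Iyengar. 2006. Ambiguous chance constrained problems and robust optimization. *Mathematical Programming*, **107** 37–61.

Hu, W., G. Niu, I. Sato, M. Sugiyama. 2018. Does distributionally robust supervised learning give robust classifiers? *Proceedings of the 35th International Conference on Machine Learning*. arXiv:1611.02041.

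Hu, Z., L. J. Hong, A. M.-C. So. 2013. Ambiguous probabilistic programs. *Optimization Online*.

Jiang, R., Y. Guan. 2016. Data-driven chance constrained stochastic program. *Mathematical Programming*, **158** 291–327.

Liu, Y., Y. Fan, D. Gündüz. 2026. Tighter information-theoretic generalization bounds via a novel class of change of measure inequalities. arXiv:2602.07999.

Nemirovski, A., A. Shapiro. 2006. Convex approximations of chance constrained programs. *SIAM Journal on Optimization*, **17** 969–996.

Nguyen, X., M. J. Wainwright, M. I. Jordan. 2010. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory*, **56**(11) 5847–5861.

Rockafellar, R. T. 1974. *Conjugate Duality and Optimization*. SIAM, Philadelphia.

Rockafellar, R. T., R. J.-B. Wets. 1998. *Variational Analysis*. Springer-Verlag.

Shapiro, A. 2017. Distributionally robust stochastic programming. *SIAM Journal on Optimization*, **27**(4) 2258–2275.
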